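# Minimax Regret in Multi-objective Reinforcement Learning with Adaptively Chosen Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an unknown Markov decision process with $S$ states, $A$ actions, horizon $H$ and $d$ known objectives. Before each of $K$ episodes, an adversary who has seen all earlier data announces how the objectives are weighted, and the learner competes with the optimal policy for those weights. The best known regret bound exceeds the single-objective rate by a factor $\sqrt{\min\{d,S\}}$, which has been regarded as optimal. We determine the actual price of adaptively chosen weights, up to logarithmic factors.

For weights in the simplex there is no price: an efficient algorithm has regret $\tilde O(\sqrt{H^3SAK})$ for every $K$, with no burn-in term. For general linear weights that are revised $B$ times, the price is $\sqrt{\min\{B,d,S\}}$. Finally, for a single decision among $A$ arms with $S$ outcomes and arbitrary rewards, the minimax regret is
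$$\tilde\Theta\big(\min\{K,\ \sqrt{SAK},\ A^{3/4}S^{1/4}\sqrt K,\ A^{1/2}K^{3/4}\}\big).$$
The exponent $1/4$ shows that facing an adaptive adversary can be polynomially easier than reward-free exploration.

## 1 Introduction

A system that serves many users in one environment has to balance the same objectives differently for each of them. Wu, Braverman and Yang [2] formalized this as *online multi-objective reinforcement learning*. An episodic Markov decision process (MDP) has state space $\mathcal S$, action space $\mathcal A$, horizon $H$ and initial state $s_1$. Its transition kernel $P(\cdot\mid x)$, indexed by $x=(h,s,a)\in\mathcal X:=[H]\times\mathcal S\times\mathcal A$, is unknown. A reward class $\mathcal R\subseteq[0,1]^{\mathcal X}$ is known. The main example is the class of mixtures of $d$ objectives $f_1,\dots,f_d\in[0,1]^{\mathcal X}$,
$$\mathcal R_{\rm mix}=\Big\{\sum\nolimits_{i=1}^d w_if_i:\ w\in\Delta^d\Big\}.$$

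In episode $k$, an adversary who knows $P$ and the whole past announces $r_k\in\mathcal R$. The learner then runs a policy $\pi_k$ and observes its trajectory. Writing $v^\pi(r)$ for the expected total reward of $\pi$, the regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(\max_\pi v^\pi(r_k)-v^{\pi_k}(r_k)\Big).$$
The MDP is *stationary* if $P$ is known not to depend on $h$, and *non-stationary* otherwise. Our starting point is the following bound.

**Theorem 1 (Wu, Braverman and Yang [2]).** *For stationary MDPs, the class $\mathcal R_{\rm mix}$ and sufficiently large $K$, there is an algorithm whose regret is $\tilde O(\sqrt{\min\{d,S\}H^2SAK})$ with high probability.*

With one objective, the optimal rate is $\sqrt{H^2SAK}$ in the stationary case and $\sqrt{H^3SAK}$ in the non-stationary case [9, 10, 11]. The extra factor in Theorem 1 pays for a union bound over weights, since the adversary can choose weights on which the learner's estimates happen to be wrong. A matching lower bound is stated in [2]. It is derived by a reduction from reward-free exploration [4], where one first collects data and must then be near-optimal for all rewards at once.

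There are two reasons to revisit this conclusion. First, Wang [3] recently showed that, given a generative model, near-optimal policies for all of $\mathcal R_{\rm mix}$ cost only a logarithmic factor in $d$. That proof rounds the reward and chains over nets of increasing resolution, and it is the closest precursor of our upper bound. An online learner, however, cannot choose its sample sizes in advance. They are shaped by the adversary, which destroys the independence available with a generative model. Work on finite reward sets [6, 7, 8] likewise concerns sample complexity and not regret against an adaptive adversary. Second, an adversary who aims at the learner's errors also reveals where they are. An exploration lower bound does not account for this information.

Our approach comes from Deng, Kuzborskij and Mahdavi [1], who studied many risk minimization problems that share their components and differ only in mixture weights. They observed that the solution is a Lipschitz function of the weights, so the family can be learned as a single map. Online, they cover the simplex and answer each request from a nearby center, obtaining average regret of order $K^{-1/(1+d)}$. The scalarized MDPs form such a family, with the optimal value function as the solution map. We use its Lipschitz property at all scales simultaneously, and show that its increments have small variance along the trajectories that matter.

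**Our contributions.**

- In Section 2 we give an efficient algorithm for $\mathcal R_{\rm mix}$ with regret $\tilde O(\sqrt{H^3SAK})$ for all $K$. For stationary MDPs its regret is $\tilde O(\sqrt{H^2SAK}+HSA(S+H))$. This removes the factor $\sqrt{\min\{d,S\}}$ from Theorem 1. In particular, the lower bound of [2] cannot hold for simplex weights as stated.
- In Section 3.1 we prove a lower bound that accounts for the information carried by the rewards. For unnormalized weights revised $B$ times, the optimal factor is $\sqrt{\min\{B,d,S\}}$.
- In Section 3.2 we find the minimax regret of the one-decision problem in every parameter regime. With two arms it grows as $S^{1/4}$, whereas exploration lower bounds suggest $S^{1/2}$.

**Notation.** The norm $\|\cdot\|$ is the supremum norm, and $\Delta^d$ is the probability simplex. A *row* is a triple $x$ in the non-stationary model and a pair $(s,a)$ in the stationary model. The number of rows is $M$, so $M=HSA$ or $M=SA$. For $\delta\in(0,1)$ let $\iota=2\ln(4HSAK/\delta)$, and put $\gamma_j=2^{-j}$. The *dyadic count* of a row or arm is the largest power of two not exceeding its number of past visits, or $0$ if there were none. The symbols $O,\Omega$ hide absolute constants. A tilde also hides powers of $\ln(dHSAK/\delta)$.

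## 2 Mixture Weights via Chaining of the Solution Map

A *kernel* $Q$ assigns to each $x$ a measure on $\mathcal S$ of mass at most one. Let $V[Q,u]$ be the optimal value sequence for kernel $Q$ and reward $u$:
$$V_{H+1}=0,\qquad V_h(s)=\max_a\Big\{u(h,s,a)+\sum\nolimits_{s'}Q(s'\mid h,s,a)V_{h+1}(s')\Big\}.$$
Backward induction gives the analogue of the Lipschitz lemma of [1].

**Lemma 1.** *For every kernel $Q$, $\ \|V[Q,u]-V[Q,u']\|\le H\|u-u'\|$.*

Nets of the reward class therefore yield nets of the solution map, for the true and the estimated kernel alike. We need the following bound on their size.

**Assumption 1.** For each $j\ge1$ there is a set $\mathcal R_j\subseteq[0,1]^{\mathcal X}$ with $\ln|\mathcal R_j|\le\kappa/\gamma_j^2$ such that every $r\in\mathcal R$ is within $\gamma_j$ of $\mathcal R_j$. We put $\mathcal R_0=\{0\}$.

**Proposition 1.** *Assumption 1 holds with $\kappa=\ln d\cdot\ln(4HSA)$ for $\mathcal R_{\rm mix}$, with $\kappa=d$ if $\mathcal R$ lies in a $d$-dimensional subspace, and with $\kappa=\ln|\mathcal R|$ if $\mathcal R$ is finite.*

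Let $J\ge1$ be the least integer with $\gamma_J\le\iota\sqrt{(\kappa+\iota)M/K}$, and set
$$n_0=960(J+1)(2\kappa+\iota)/\gamma_J .$$
In the stationary model, add $1080(S+1)\iota$ to $n_0$.

> **Algorithm 1: Optimistic planning at a nearby center.** In episode $k$:
>
> 1. For each $x$, let $n(x)$ be the dyadic count of its row. Let $\hat P(\cdot\mid x)$ be the empirical law of the first $n(x)$ transitions from that row.
> 2. Set $q(x)=n_0/(n_0+n(x))$ and $\tilde P(\cdot\mid x)=(1-q(x))\hat P(\cdot\mid x)$, which is zero if $n(x)=0$.
> 3. Receive $r_k$ and find $r^J\in\mathcal R_J$ with $\|r^J-r_k\|\le\gamma_J$.
> 4. Run a greedy policy $\pi_k$ for $\bar V=V[\tilde P,\ r^J+8Hq]$.

In effect, each row receives $n_0$ fictitious transitions to a terminal state worth $8H$. Such optimistic models appear in [12], and bonuses of order $1/n$ appear in [5].

### 2.1 Regret Analysis

The following theorem and Proposition 1 are proved in Appendix A.

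**Theorem 2.** *Under Assumption 1, for every $K$ and every adaptive adversary, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(a) In the non-stationary model,*
$$\mathrm{Reg}(K)=O\big(\iota^2\sqrt{(\kappa+\iota)H^3SAK}\big).$$

*(b) In the stationary model,*
$$\mathrm{Reg}(K)=O\big(\iota^2\sqrt{(\kappa+\iota)H^2SAK}+\iota^2HSA(S+H)\big).$$

*For an arbitrary class $\mathcal R$, the same bounds hold if one sets $\kappa=S\iota$ and $r^J=r_k$.*

**Optimality of the rate.** Suppose $S\ge4$, $A\ge2$ and $H\ge4\log_2S$. A single fixed objective already forces regret $\Omega(H\min\{K,\sqrt{MK}\})$; see [11] or Appendix B.2. The worst-case regret over classes $\mathcal R_{\rm mix}$ in the non-stationary model is therefore
$$\tilde\Theta\big(\min\{HK,\sqrt{H^3SAK}\}\big)\qquad\text{for all }K.$$
In the stationary model, part (b) is optimal once $K\ge SA(S+H)^2$. If $d=S$ is large and the other parameters are polynomial in $S$, it then lies below the lower bound stated in [2, Theorem 2].

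**Efficiency.** For $\mathcal R_{\rm mix}$ the nets are never built. Step 3 averages $O(\gamma_J^{-2}\ln(4HSA))$ objectives sampled from $w$ and checks the distance to $r_k$. Each attempt succeeds with probability at least $1/2$. Step 4 is one backward induction.

## 3 General Rewards: The Price of Adaptivity

Outside the simplex, $\kappa$ can be as large as $d$. Whether the adversary can exploit this depends on the number of rows among which it can hide the learner's error.

### 3.1 Many Rows: Tabular MDPs

Let $B$ divide $K$, and split the episodes into $B$ consecutive batches of equal length. A *$B$-adaptive* adversary fixes all rewards of a batch at its start and reveals them one at a time. Thus $B=1$ is the oblivious case, and $B=K$ is the fully adaptive one. The learner knows $B$.

**Theorem 3.** *Let $S\ge4$, $A,d\ge2$ and $H\ge4\log_2S$, and put*
$$\Gamma=H\min\Big\{K,\ \sqrt{\min\{B,d,S\}\,MK}\Big\}.$$
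*There are objectives for which $\mathcal R=\{\sum_iw_if_i:w\in[0,1]^d\}$ is contained in $[0,1]^{\mathcal X}$ and the following holds in both models. Every learner has expected regret $\Omega(\Gamma/\sqrt{\ln 2M})$ on some MDP against some $B$-adaptive adversary.*

*Conversely, in the non-stationary model, regret $\tilde O(\Gamma)$ is attainable with high probability for every class contained in a $d$-dimensional subspace.*

The proof is in Appendix B. It shows that the factor $\sqrt{\min\{d,S\}}$ is the correct one when the constraint $\|w\|_1=1$ is dropped. The adversary picks a secret row and correlates the reward with the part of that row which the learner has not yet learned. The reward, taken alone, is uniformly distributed whichever row was picked, so the learner has to search all rows again.

### 3.2 Few Rows: Bandits with Many Outcomes

Now suppose there is a single decision. Arm $a\in[A]$ produces an observed outcome drawn from an unknown law $p_a$ on $[S]$. Before round $k$, the adversary announces an arbitrary function $r_k:[A]\times[S]\to[0,1]$. With $\mu_k(a)=\sum_sp_a(s)r_k(a,s)$, the regret is $\sum_k(\max_a\mu_k(a)-\mu_k(a_k))$. Here $\iota$ is defined with $H=1$.

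Confidence intervals that are valid for all rewards have width about $\sqrt{S/n}$. We use the narrower widths
$$\beta_k(a)=\min\{1,\sqrt{b/n_k(a)}\},$$
where $n_k(a)$ is the dyadic count and $\beta_k(a)=1$ when $n_k(a)=0$. The adversary can make these intervals fail. Each failure, however, supplies a direction in which the estimate can be improved, so a short list of corrections restores all of them. The algorithm competes with every such list.

> **Algorithm 2: Learning a list of corrections.** The parameters are $b$ and $m$.
>
> An *expert* is a list of at most $m$ triples from $[K]\times[A]\times\{\pm1\}$. It keeps a distribution $\nu_a$ for each arm, and in round $k$ it does the following.
>
> 1. If $k=1$ or $n=n_k(a)$ has just changed, it resets $\nu_a(s)=(N_s+1)/(n+S)$. Here $N_s$ counts $s$ among the first $n$ outcomes observed from arm $a$.
> 2. For each triple $(k,a,z)$ in its list, it multiplies $\nu_a(s)$ by $\exp(4z\beta_k(a)r_k(a,s))$ and normalizes.
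> 3. It recommends an arm maximizing $\sum_s\nu_a(s)r_k(a,s)+\beta_k(a)$.
>
> The learner aggregates the experts with Exp4-IX [13]. On observing outcome $s$, it reports the payoff $(r_k(a_k,s)+2\beta_k(a_k))/3$. If $m=0$, it follows the only expert.

Experts indexed by mistakes go back to [14], and step 2 is the multiplicative update of [15].

**Theorem 4.** *Let $A,S\ge2$ and*
$$\Lambda=\min\big\{K,\ \sqrt{SAK},\ A^{3/4}S^{1/4}\sqrt K,\ A^{1/2}K^{3/4}\big\}.$$
*With suitable $b$ and $m$, Algorithm 2 has regret $O(\iota^2\Lambda)$ with probability at least $1-\delta$ against every adaptive adversary. Every learner has expected regret $\Omega(\Lambda/\sqrt{\ln2A})$ on some instance against some adaptive adversary.*

The lower bound is proved in Appendix B and the upper bound in Appendix C.

**Separation from exploration.** Take $A=2$. By Theorem 4, the average regret is at most $\varepsilon$ after $\tilde O(\sqrt S/\varepsilon^2)$ rounds. In the same model, reward-free exploration to a small accuracy $\varepsilon$ requires $\Omega(S/\varepsilon^2)$ rounds [4, Section 4]. So exploration lower bounds do not in general imply regret lower bounds, even against an adversary who knows the environment. The last term of $\Lambda$ has the $K^{3/4}$ growth known from high-dimensional linear bandits [17].

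## 4 Discussion and Conclusions

We determined the regret caused by adaptively chosen objectives in three settings. Mixture weights cost only logarithmic factors. General linear weights cost $\sqrt{\min\{B,d,S\}}$. With a fixed number of arms and large $K$, arbitrary rewards cost $S^{1/4}$. Several questions remain.

**Lower-order terms.** Our bounds match only up to logarithms. We also do not know whether the additive term in Theorem 2(b) can be removed.

**Computation.** Algorithm 2 keeps exponentially many experts. We do not know a polynomial-time method that attains $\Lambda$ in every regime.

**Unknown complexity.** The algorithms are tuned using $\kappa$ or $B$. It would be useful to know the cost of adapting to these quantities.

## References

[1] Y. Deng, I. Kuzborskij, M. Mahdavi. Mixture weight estimation and model prediction in multi-source multi-target domain adaptation. NeurIPS, 2023.

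[2] J. Wu, V. Braverman, L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.

[3] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[4] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.

[5] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.

[6] X. Zhang, Y. Ma, A. Singla. Task-agnostic exploration in reinforcement learning. NeurIPS, 2020.

[7] O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.

[8] Z. Chen, Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

[9] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

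[10] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[11] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.

[12] I. Szita, A. Lőrincz. The many faces of optimism: A unifying approach. ICML, 2008.

[13] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[14] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[15] M. Hardt, G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[17] N. Abe, P. M. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

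[18] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

## A Proof of Theorem 2: Regret of Algorithm 1

### A.1 Proof Sketch

We write a value function as a sum of increments between consecutive nets. There are $\exp(O(\kappa/\gamma_j^2))$ increments at level $j$. Along the policy that is greedy at the finest level, each has total variance about $H^2\gamma_j^2$, plus a term that can be absorbed. The two powers of $\gamma_j$ cancel, so all levels contribute equally.

We apply this argument twice. Applied to the true values, it gives approximate optimism. Applied to the optimistic values, it bounds their excess over the value of $\pi_k$. The optimistic values depend on the data, and we handle this by a union bound over schedules of dyadic counts, a device due to [9].

### A.2 Technical Lemmas

**Proof of Proposition 1.** For $\mathcal R_{\rm mix}$ we use Maurey's sampling argument. Let $\mathcal R_j$ consist of all averages of $m_j=\lceil\ln(4HSA)/(2\gamma_j^2)\rceil$ objectives, with repetition allowed. Draw these objectives independently from $w$. By Hoeffding's inequality, their average is farther than $\gamma_j$ from $\sum_iw_if_i$ with probability at most $2HSA\,e^{-2m_j\gamma_j^2}\le1/2$. Moreover, $\ln|\mathcal R_j|\le m_j\ln d\le\kappa/\gamma_j^2$.

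In a $d$-dimensional subspace, a maximal $\gamma_j$-separated subset of $\mathcal R$ has at most $(3/\gamma_j)^d\le e^{d/\gamma_j^2}$ points, by comparing volumes. For a finite class take $\mathcal R_j=\mathcal R$. ∎

If $\iota\sqrt{(\kappa+\iota)M/K}\ge1/2$, Theorem 2 follows from $\mathrm{Reg}(K)\le HK$. We assume otherwise. Then $\gamma_J$ is at least half of this quantity, so $\gamma_J\ge K^{-1/2}$ and $J+1\le\min\{\iota,K\}$. Put
$$\lambda_j=240H\gamma_j^2/\gamma_J,\qquad \eta=2(J+1)H\gamma_J .$$

For a sequence $V=(V_1,\dots,V_{H+1})$ with $V_{H+1}=0$ and for $x=(h,s,a)$, write
$$V(x)=V_h(s),\qquad QV(x)=\sum\nolimits_{s'}Q(s'\mid x)V_{h+1}(s'),\qquad \mathbb V_QV=Q(V^2)-(QV)^2\ge0.$$
Let $\langle f\rangle_{Q,\pi}$ be the expected sum of $f(x)$ along a trajectory of $\pi$ under $Q$. The trajectory stops with the probability that is missing from $Q(\cdot\mid x)$. Telescoping gives
$$\langle V-QV\rangle_{Q,\pi}=V_1(s_1).\tag{1}$$

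**Lemma 2 (Total variance of a chain).** *Write $\langle\cdot\rangle=\langle\cdot\rangle_{Q,\pi}$. Every sequence $D$ satisfies $\langle\mathbb V_QD\rangle\le2\|D\|\,\langle|D-QD|\rangle$. Suppose further that $T\ge0$ and that, for $0\le j\le J$,*
$$\|D_j\|\le8H\gamma_j,\qquad\langle|D_j-QD_j|\rangle\le15H\gamma_j+3T.$$
*Then $\sum_{j=0}^J\langle\mathbb V_QD_j\rangle/\lambda_j\le\eta/2+2T/5$.*

*Proof.* Applying (1) to $D^2$ gives $\langle Q(D^2)\rangle\le\langle D^2\rangle$. Hence
$$\langle\mathbb V_QD\rangle\le\langle D^2-(QD)^2\rangle\le2\|D\|\langle|D-QD|\rangle.$$
The $j$-th term of the sum is therefore at most
$$\frac{16H\gamma_j(15H\gamma_j+3T)}{\lambda_j}=H\gamma_J+\frac{T\gamma_J}{5\gamma_j}.$$
Finally, $\sum_j\gamma_J/\gamma_j\le2$. ∎

A *chain* for $r\in\mathcal R$ is a sequence $r^j\in\mathcal R_j$, $0\le j\le J$, with $\|r^j-r\|\le\gamma_j$. It satisfies $r^0=0$, $\|r^j-r^{j-1}\|\le3\gamma_j$ and $\|r^j-r^J\|\le2\gamma_j$.

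**Lemma 3 (Transfer between kernels).** *Let $Q,Q'$ be kernels, and let $u\ge0$ satisfy $\|V[Q,u]\|\le8H$. Given a chain, put $V^j=V[Q,r^j+u]$, $D_0=V^0$ and $D_j=V^j-V^{j-1}$. Let $\pi$ be greedy for $V^J$ under $Q$, and write $\langle\cdot\rangle=\langle\cdot\rangle_{Q',\pi}$. Suppose that functions $\psi_j\ge0$ satisfy*
$$|(Q-Q')D_j|\le\mathbb V_{Q'}D_j/\lambda_j+\psi_j\quad\text{on }\mathcal X,\qquad0\le j\le J.$$
*Then*
$$V^J_1(s_1)\le\langle r^J+u\rangle+\eta+2\sum\nolimits_j\langle\psi_j\rangle.$$

*Proof.* Let $\Xi=\sum_j\langle|(Q-Q')D_j|\rangle$. The gaps $g^j=V^j-r^j-u-QV^j$ are nonnegative, and $\langle g^J\rangle=0$ because $\pi$ is greedy. We have
$$V^j-Q'V^j=r^j+u+g^j+(Q-Q')V^j.\tag{2}$$
Subtract (2) at level $J$ from (2) at level $j$, and apply (1) and Lemma 1. This gives
$$\langle g^j\rangle\le\|V^j-V^J\|+H\|r^j-r^J\|+\Xi\le4H\gamma_j+\Xi .$$
For $j\ge1$, subtracting consecutive levels of (2) now yields
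$$\langle|D_j-Q'D_j|\rangle\le3H\gamma_j+\langle g^j\rangle+\langle g^{j-1}\rangle+\Xi\le15H\gamma_j+3\Xi .$$
For $j=0$, equations (1) and (2) give $\langle u+g^0\rangle\le8H+\Xi$. Since $u+g^0\ge0$, it follows that $\langle|D_0-Q'D_0|\rangle\le8H+2\Xi$.

Also $\|D_0\|\le 8H$, and $\|D_j\|\le3H\gamma_j$ for $j\ge1$ by Lemma 1. So Lemma 2 applies with $T=\Xi$, and the hypothesis gives
$$\Xi\le\eta/2+2\Xi/5+\sum\nolimits_j\langle\psi_j\rangle.$$
Thus $\Xi\le\eta+2\sum_j\langle\psi_j\rangle$. By (1) and (2), $V^J_1(s_1)\le\langle r^J+u\rangle+\Xi$. ∎

**Lemma 4 (One row).** *Let $\hat p$ be the empirical law of $n\ge0$ independent draws from $p$. Put $q=n_0/(n_0+n)$ and $\tilde p=(1-q)\hat p$. For fixed $f$ with $\|f\|\le U$, $\lambda\ge30U$ and $t>0$, with probability at least $1-4e^{-t}$,*
$$|(\tilde p-p)f|\le\frac{\min\{\mathbb V_pf,\mathbb V_{\tilde p}f\}}{\lambda}+\Big(U+\frac{4\lambda t}{n_0}\Big)q.\tag{3}$$
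*With probability at least $1-(n+1)^Se^{-t}$, inequality (3) holds for all such $f,U,\lambda$ simultaneously.*

*Proof.* The case $n=0$ is immediate. Otherwise let $Y=f-pf$, and consider the four functions
$$\phi=\pm\frac Y\lambda-\frac{\mathbb V_pf}{\lambda^2},\qquad\phi=\pm\frac Y{2\lambda}-\frac{Y^2}{4\lambda^2}.$$
For $|y|\le1/2$ we have $e^y\le1+y+y^2$ and $e^{y-y^2}\le1+y$. So each function satisfies $p\,e^\phi\le1$. By Markov's inequality, all four satisfy $\hat p\phi\le t/n$ with probability at least $1-4e^{-t}$.

The first pair then gives $|\hat pY|\le\mathbb V_pf/\lambda+\lambda t/n$. Since $\hat p(Y^2)\le\mathbb V_{\hat p}f+2U|\hat pY|$, the second pair gives $|\hat pY|\le\mathbb V_{\hat p}f/\lambda+4\lambda t/n$. Inequality (3) follows from
$$|(\tilde p-p)f|\le qU+(1-q)|\hat pY|,\qquad\frac{1-q}n=\frac q{n_0},\qquad(1-q)\mathbb V_{\hat p}f\le\mathbb V_{\tilde p}f.$$

For the uniform statement, use $\hat p\phi\le\mathrm{KL}(\hat p\|p)+\ln(p\,e^\phi)$ and the method-of-types bound $\Pr(n\,\mathrm{KL}(\hat p\|p)>t)\le(n+1)^Se^{-t}$ [18, Theorem 11.2.1]. ∎

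For $1\le j\le J$, a *level-$j$ link* of $(Q,u)$ is a difference $V[Q,r'+u]-V[Q,r''+u]$ with $r'\in\mathcal R_j$, $r''\in\mathcal R_{j-1}$ and $\|r'-r''\|\le3\gamma_j$. The level-$0$ link is $V[Q,u]$. Links of $(P,0)$ are called *true*, and links of $(\tilde P,8Hq)$ are called *optimistic*.

Induction gives $0\le V[\tilde P,8Hq]\le8H$. Hence level-$j$ links have norm at most $U_j$, where $U_0=8H$ and $U_j=3H\gamma_j$ for $j\ge1$. Note that $\lambda_j\ge30U_j$. For $z\ge0$, call a level-$j$ link $D$ *$z$-accurate at $x$* if
$$|(\tilde P-P)D|(x)\le\frac{\min\{\mathbb V_PD(x),\mathbb V_{\tilde P}D(x)\}}{\lambda_j}+\Big(U_j+\frac{H(1+z/\iota)}{J+1}\Big)q(x).\tag{4}$$

**Lemma 5 (Good event).** *With probability at least $1-3\delta/4$, the following statements hold.*

*(i) In every episode, all true links are $0$-accurate at every $x$.*

*(ii) In the non-stationary model, there are numbers $Z(x)\ge0$ with $\sum_xZ(x)=O(M\iota^2)$ such that, in every episode, all optimistic links are $Z(x)$-accurate at every $x$.*

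*(iii) In every episode and row, (3) holds for all $f,U,\lambda$ with $t=(S+1)\iota$.*

*Proof.* Draw in advance an independent stream of next states for each row, and let successive visits read successive entries.

Fix $x$ and a value of $n(x)$. Consider a family of links whose components at step $h+1$ are independent of the stream of $x$. Apply Lemma 4 at level $j$ with $t=(2\kappa+\iota+z)/\gamma_j^2$. Our choice of $n_0$ turns (3) into (4). There are at most $e^{2\kappa/\gamma_j^2}$ links at level $j$, so
$$\Pr(\text{some link is not $z$-accurate at }x)\le4(J+1)e^{-\iota-z}.\tag{5}$$
True links are deterministic. A union bound over $x$ and at most $HK$ positive counts shows that (i) fails with probability at most $\delta/4$. The same union bound, applied to the uniform part of Lemma 4, handles (iii).

For (ii), a *schedule* $\omega$ specifies for each $x$ a nondecreasing sequence of $K$ dyadic counts. It is determined by the times at which the powers of two are reached. So there are at most $(K+1)^{M(1+\log_2K)}$ schedules.

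A fixed schedule and the streams define $K$ families of optimistic links. Let $Z_\omega(x)$ be the least $z\ge0$ for which all of them are $z$-accurate at $x=(h,s,a)$. Their components at step $h+1$ depend only on the streams of steps after $h$. Conditionally on those streams, the variables $Z_\omega(x)$ of step $h$ are independent, and (5) gives
$$\Pr(Z_\omega(x)>z\mid\text{later streams})\le4K(J+1)e^{-\iota-z}\le e^{-z}.$$
Each $e^{Z_\omega(x)/2}$ thus has conditional expectation at most $2$. Integrating out the streams of steps $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\Big(\tfrac12\sum\nolimits_xZ_\omega(x)\Big)\le2^M.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every schedule satisfies
$$\sum\nolimits_xZ_\omega(x)\le2M\ln2+2M(1+\log_2K)\ln(K+1)+2\ln(4/\delta)=O(M\iota^2).$$
This includes the realized schedule, however the adversary brought it about. ∎

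For the last sentence of Theorem 2, take $\mathcal R_j=\mathcal R$ for $j\ge1$ and $\kappa=S\iota$. Then (iii) alone makes every link $0$-accurate, so (i) and (ii) hold with $Z\equiv0$. The sizes of the nets are not used again.

### A.3 Proof of Theorem 2

Work on the event of Lemma 5. Fix an episode $k$, and extend the center $r^J$ chosen by the algorithm to a chain for $r_k$. Put
$$G=\max_\pi v^\pi(r^J)-v^{\pi_k}(r^J).$$
The regret of the episode is at most $G+2H\gamma_J\le G+\eta$.

**Optimism.** Apply Lemma 3 with $(Q,u,Q')=(P,0,\tilde P)$, and call its greedy policy $\pi^*$. Here $D_0=0$, and (i) allows $\sum_j\psi_j\le4Hq$. Hence
$$\max_\pi v^\pi(r^J)\le\langle r^J+8Hq\rangle_{\tilde P,\pi^*}+\eta\le\bar V_1(s_1)+\eta.\tag{6}$$

We will also use the following fact. For adapted variables $Y_k\in[0,1]$, with probability at least $1-e^{-\iota}$,
$$\sum\nolimits_k\mathbb E[Y_k\mid\text{past}]\le2\sum\nolimits_kY_k+2\iota.\tag{7}$$
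Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_k(\mathbb E[Y_k\mid\text{past}]/2-Y_k)$ is a supermartingale. Below, the past includes $r_k$ and $\pi_k$, and $q_k$ denotes $q$ in episode $k$.

**Part (a).** Apply Lemma 3 with $(Q,u,Q')=(\tilde P,8Hq,P)$. By (ii) we may take $\sum_j\psi_j\le H(12+Z/\iota)q$. Together with (6), this gives
$$G\le2\eta+H\big\langle(32+2Z/\iota)\,q_k\big\rangle_{P,\pi_k}.$$

Let $o_k(x)$ be the probability that $\pi_k$ visits $x$. Apply (7) separately for each $x$, with $Y_k=q_k(x)\mathbf 1\{x\text{ is visited in episode }k\}$. A dyadic count is at least half the true count. So, with probability at least $1-\delta/4$, every $x$ satisfies
$$\sum_ko_k(x)q_k(x)\le2\sum_{t=0}^{K-1}\frac{n_0}{n_0+t/2}+2\iota=O(n_0\iota).$$
Because this holds for each $x$ separately, we may multiply it by the random number $32+2Z(x)/\iota$ and sum over $x$. We obtain
$$\mathrm{Reg}(K)\le3K\eta+O(Hn_0M\iota^2)=O\Big(\iota HK\gamma_J+\frac{\iota^3H(\kappa+\iota)M}{\gamma_J}\Big).$$
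The choice of $\gamma_J$ proves (a).

**Part (b).** Samples are now shared between steps, so we chain the true values and add one last increment. Write $\langle\cdot\rangle=\langle\cdot\rangle_{P,\pi_k}$ and $V^j=V[P,r^j]$. Define the gaps $g^j$ and increments $D_j$ as in Lemma 3, and put $D_{J+1}=\bar V-V^J$. Let
$$\Xi=\sum_{j=1}^{J+1}\langle|(\tilde P-P)D_j|\rangle,\qquad T=\eta+8H\langle q\rangle+\Xi.$$
On the actions of $\pi_k$ we have
$$\bar V-P\bar V=r^J+8Hq+(\tilde P-P)\bar V.$$
Together with (1) and (6), this gives $\langle g^J\rangle=G\le T$. By (1) and Lemma 1,
$$\langle g^j\rangle=V^j_1(s_1)-\langle r^j\rangle\le T+4H\gamma_j.$$
Hence $\langle|D_j-PD_j|\rangle\le15H\gamma_j+2T$ for $j\le J$. By (i) and Lemma 2, these levels contribute at most $\eta/2+2T/5+4H\langle q\rangle$ to $\Xi$.

The last increment satisfies $\|D_{J+1}\|\le9H$ and
$$\langle|D_{J+1}-PD_{J+1}|\rangle\le8H\langle q\rangle+\Xi+G\le2T.$$
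Use (iii) with $\lambda=270H$, the first part of Lemma 2, and $n_0\ge1080(S+1)\iota$. These bound its contribution to $\Xi$ by $2T/15+10H\langle q\rangle$. Altogether,
$$T\le\tfrac32\eta+22H\langle q\rangle+\tfrac8{15}T,\qquad\text{so}\qquad G\le T\le4\eta+48H\langle q\rangle .$$

The $t$-th visit to a pair $(s,a)$ occurs in an episode that began with at least $t-H$ visits to it. The sum of $q_k$ over all visits to that pair is therefore at most $H+O(n_0\iota)$. Apply (7) to the average of $q_k$ along the $k$-th trajectory. With probability at least $1-\delta/4$,
$$\sum\nolimits_k\langle q_k\rangle_{P,\pi_k}=O\big(\iota SA(H+n_0)\big).$$
Thus $\mathrm{Reg}(K)=O(K\eta+\iota HSA(H+n_0))$. Substituting $\gamma_J$ and $n_0$ proves (b). ∎

## B Proofs of the Lower Bounds

### B.1 An Adversary That Hides Its Target

We work in the model of Section 3.2 with $M\ge2$ arms. With two outcomes and a fixed reward, that model is a Bernoulli bandit. The construction of [16, Section 5] then forces expected regret
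$$\Omega(\min\{K,\sqrt{MK}\}).\tag{8}$$
The next lemma improves on (8) by using adaptivity. As in [4], its transition laws are small perturbations of the uniform law.

**Lemma 6.** *Let $L,b,\tau$ be positive integers with*
$$K\ge ML,\qquad2^{15}\ln(2M)\le b\le\min\{L,\sqrt{ML}\},\qquad\frac K{2b}\le\tau\le\frac Kb.$$
*Every learner has expected regret $\Omega(\sqrt{bMK})$ on some instance with $M$ arms and $2L$ outcomes. The adversary uses $\{0,1\}$-valued rewards that depend only on the outcome. It changes them only at the starts of $b$ consecutive phases of $\tau$ rounds.*

*Proof.* **Construction.** Set
$$\epsilon^2=\frac{ML}{32K}\le\frac1{32},\qquad\rho^2=\frac b{64L}\le\frac1{64}.$$
Draw $\theta$ uniformly from $\{\pm1\}^{M\times L}$. Outcomes are pairs $(\ell,y)\in[L]\times\{\pm1\}$, and
$$p_i(\ell,y)=\frac{1+\epsilon y\theta_{i\ell}}{2L}.$$
A vector $\sigma\in\{\pm1\}^L$ defines the reward $(1+y\sigma_\ell)/2$. Under this reward, arm $i$ has mean $(1+\epsilon c_i)/2$, where $c_i=L^{-1}\sum_\ell\theta_{i\ell}\sigma_\ell$.

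At the start of a phase, let $\mathcal F$ be the history, including the adversary's earlier draws. Put $\bar\theta=\mathbb E[\theta\mid\mathcal F]$. The adversary draws a secret index $I$ uniformly from $[M]$. It then draws independent signs $\sigma_\ell$ with
$$\mathbb E[\sigma_\ell\mid\theta,\mathcal F,I]=\rho\,(\theta_{I\ell}-\bar\theta_{I\ell}),$$
and uses $\sigma$ throughout the phase. Rounds after the last phase have nonnegative regret, and we ignore them. This strategy does not use the learner's random seed, so we may assume that the learner is deterministic.

Each factor in the likelihood of $\mathcal F$ involves at most one entry of $\theta$. The entries are therefore independent given $\mathcal F$. It follows that, given $(\mathcal F,I)$:

- the pairs $(\theta_{I\ell},\sigma_\ell)$ are independent over $\ell$;
- $\sigma$ is uniform, and is independent of the rows $\theta_a$ with $a\ne I$.

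Put $\bar c=\mathbb E[c_I\mid\mathcal F,I]$ and $W=\max_{a\ne I}|c_a|$. Then
$$\bar c=\rho\Big(1-\frac1L\sum_\ell\bar\theta_{I\ell}^2\Big)\in[0,\rho],\qquad\mathbb E\big[|c_I-\bar c|+W\big]\le\frac{1+\sqrt{2\ln2M}}{\sqrt L}\le\frac\rho8.\tag{9}$$
The first inequality uses $\mathrm{Var}(c_I\mid\mathcal F,I)\le1/L$ and the sub-Gaussian maximal inequality. The second uses $b\ge2^{15}\ln(2M)$.

**Most of $\theta$ stays unknown.** A sign with mean $\mu$ has KL divergence between $\mu^2/2$ and $\mu^2$ from a uniform sign. Given the past, one pull therefore carries at most $\epsilon^2$ nats about $\theta$. One announcement of $\sigma$ carries at most $L\rho^2$ nats. By the chain rule for mutual information and the product form of the posterior,
$$\frac12\sum_{i,\ell}\mathbb E\,\bar\theta_{i\ell}^2\le\mathrm I(\theta;\mathcal F)\le K\epsilon^2+bL\rho^2=\frac{ML}{32}+\frac{b^2}{64}\le\frac{3ML}{64}.$$
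The index $I$ is uniform and independent of $\mathcal F$. Hence $\mathbb E\,\bar c\ge7\rho/8$.

**The index $I$ stays hidden during the phase.** Condition on $\mathcal F$. Let $\mathbb P_i$ be the law of $\sigma$ and the observations of the phase when $I=i$. Let $\mathbb Q$ be their law when $\sigma$ is instead uniform and independent of $\theta$. The marginal law of $\sigma$ is the same under both.

Given $\sigma$ and the observations so far, the two posteriors of $\theta$ are product measures that agree outside row $i$. In row $i$, the posterior under $\mathbb P_i$ is the one under $\mathbb Q$ reweighted by $1+\rho\sigma_\ell(\theta_{i\ell}-\bar\theta_{i\ell})$ in each coordinate. If $\mu$ and $\mu'$ are the posterior means of $\theta_{i\ell}$ under $\mathbb Q$ and $\mathbb P_i$, then
$$|\mu'-\mu|=\frac{\rho(1-\mu^2)}{1+\rho\sigma_\ell(\mu-\bar\theta_{i\ell})}\le\frac43\rho.$$
On a pull of arm $i$, the coordinate $\ell$ is uniform and $y$ has mean $\epsilon\mu$ or $\epsilon\mu'$. Bounding KL by $\chi^2$, such a pull contributes at most
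$$\frac{\epsilon^2(\mu-\mu')^2}{1-\epsilon^2}\le2\epsilon^2\rho^2$$
to $\mathrm{KL}(\mathbb Q\|\mathbb P_i)$. Pulls of other arms contribute nothing.

Let $N_i$ count the pulls of arm $i$ in the phase. We have shown that $\mathrm{KL}(\mathbb Q\|\mathbb P_i)\le2\epsilon^2\rho^2\,\mathbb E_{\mathbb Q}N_i$. Since $\sum_iN_i=\tau$, the inequalities of Pinsker and Jensen give
$$\frac{\mathbb EN_I}\tau\le\frac1M+\sqrt{\frac{\epsilon^2\rho^2\tau}M}\le\frac12+\frac1{\sqrt{2048}}\le\frac58 .$$

**Conclusion.** The regret of the phase is at least
$$\frac\epsilon2(\tau-N_I)(c_I-W)\ \ge\ \frac\epsilon2\Big(\tau\bar c-\rho N_I-\tau\big(|c_I-\bar c|+W\big)\Big).$$
By (9) and the two preceding steps, its expectation is at least
$$\frac{\epsilon\rho\tau}2\Big(\frac78-\frac58-\frac18\Big)=\frac{\epsilon\rho\tau}{16}.$$
The $b$ phases together give at least $\epsilon\rho K/32=\Omega(\sqrt{bMK})$. Some value of $\theta$ attains this average. ∎

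### B.2 Proof of Theorem 3

**Embedding.** We use the tree construction of [11]. Let $F$ be the largest power of two not exceeding $S/4$, and take a complete binary tree with $F$ leaves. At an internal node, the first action moves left and the others move right.

In the stationary model, the initial state is the root. In the non-stationary model, it is a waiting state, from which the agent moves to the root at a step of its choice among the first $\lfloor H/4\rfloor$. These states number at most $S/2$.

An action at a leaf leads to one of $2L_0$ absorbing outcome states, where $L_0=\lfloor\min\{d/2,S/4\}\rfloor$. All other states are unreachable. The outcome is reached by step
$$\lfloor H/4\rfloor+2+\log_2F\le H/2.$$
The objectives are the indicators of the outcome states at steps $h>H/2$, padded with zero objectives. Their supports are disjoint, so $\mathcal R\subseteq[0,1]^{\mathcal X}$.

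An episode now amounts to pulling an arm, specified by a leaf, an action and, in the non-stationary model, a time. The number of arms is $M'=\Theta(M)$, and $M'\ge2F\ge L_0$. Rewards are multiplied by $\lceil H/2\rceil$.

**Lower bound.** Let $L=b=\min\{B,L_0,\lfloor K/M'\rfloor\}$, so that $b\le\sqrt{M'L}$. If $b\ge2^{15}\ln(2M')$, apply Lemma 6 with phases of $\lfloor B/b\rfloor$ batches each. The adversary is then $B$-adaptive, and the regret is $\Omega(H\sqrt{bM'K})=\Omega(\Gamma)$. Otherwise, (8) gives regret $\Omega(H\min\{K,\sqrt{M'K}\})$, which in this case is $\Omega(\Gamma/\sqrt{\ln2M})$.

**Upper bound.** The bound $HK$ is trivial. Theorem 2 with $\kappa=d$ or $\kappa=S\iota$ gives $\tilde O(H\sqrt{\min\{d,S\}MK})$.

For the remaining term, restart Algorithm 1 in every batch, with confidence parameter $\delta/B$. At the start of a batch, its rewards form a fixed set of size at most $K$. Proposition 1 therefore allows $\kappa=\ln K$ and $r^J=r_k$, and the algorithm does not need to know the set. The total regret is
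$$B\cdot\tilde O\big(H\sqrt{MK/B}\big)=\tilde O\big(H\sqrt{BMK}\big).$$
The learner uses whichever option has the smallest bound. ∎

### B.3 Lower Bound in Theorem 4

If $K<A$, use (8). Otherwise take $M=A$,
$$L=\lfloor\min\{S/2,K/A\}\rfloor,\qquad b=\lfloor\min\{L,\sqrt{AL}\}\rfloor.$$
Then $b=\Theta(\min\{K/A,\,S,\,\sqrt{AS},\,\sqrt K\})$, so $\sqrt{bAK}=\Theta(\Lambda)$. If $b\ge2^{15}\ln(2A)$, apply Lemma 6 with $\tau=\lfloor K/b\rfloor$. If not, (8) gives $\Omega(\sqrt{AK})=\Omega(\Lambda/\sqrt{\ln2A})$. ∎

## C Regret Analysis of Algorithm 2

We use the following guarantee for Exp4-IX [13]. Suppose there are $A$ arms, $E\ge2$ experts and payoffs in $[0,1]$, where payoffs and advice may depend on the past. Then, with probability at least $1-\delta'$, the learner's total payoff over $K$ rounds falls short of the best expert's by at most
$$O\big(\sqrt{AK\ln E}+\sqrt{AK}\ln(2/\delta')\big).$$

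Let $\tilde p_{a,n}$ be the distribution to which step 1 resets $\nu_a$ at count $n$.

**Lemma 7 (Initial error).** *With probability at least $1-\delta/4$, every arm $a$ and every positive dyadic count $n$ that it reaches satisfy*
$$n\,\mathrm{KL}(p_a\|\tilde p_{a,n})\le\min\{64S\iota^2,\ n\iota\}.$$

*Proof.* The second bound follows from $\tilde p_{a,n}\ge1/(n+S)$.

For the first, put $e_s=|N_s-np_a(s)|$. By Bernstein's inequality and a union bound over $a,n,s$, with the stated probability we have $e_s\le\sqrt{2np_a(s)\iota}+2\iota/3$ throughout. Substituting $np_a(s)\le N_s+e_s$ and using $\sqrt{2e_s\iota}\le e_s/2+\iota$ gives $e_s\le2\sqrt{2N_s\iota}+10\iota/3$. Hence $e_s+1\le8\iota\sqrt{N_s+1}$.

Now apply $y\ln(y/y')\le(y-y')+(y-y')^2/y'$ with $y=np_a(s)$ and $y'=N_s+1$:
$$n\,\mathrm{KL}(p_a\|\tilde p_{a,n})=\sum_snp_a(s)\ln\frac{np_a(s)}{N_s+1}+n\ln\Big(1+\frac Sn\Big)\le-S+\sum_s\frac{(e_s+1)^2}{N_s+1}+S\le64S\iota^2.\qquad∎$$

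**Lemma 8 (A good expert exists).** *Let either $b=\sqrt{\min\{AS,K\}}$ and $m=\lceil32\iota^3b\rceil$, or $b=64S\iota^2$ and $m=0$. On the event of Lemma 7, some expert recommends arms $a_k^\circ$ that satisfy, in every round,*
$$\mu_k(a_k^\circ)+2\beta_k(a_k^\circ)\ge\max_a\mu_k(a).$$

*Proof.* We build the list in hindsight along the realized history. Fix a round $k$ and an arm $a$, and write $\beta=\beta_k(a)$ and $r=r_k(a,\cdot)$. As long as $z(p_a-\nu_a)r>\beta$ for some sign $z$, append $(k,a,z)$ to the list and perform its update. By Hoeffding's lemma, each update changes $\mathrm{KL}(p_a\|\nu_a)$ by
$$-4z\beta\,p_ar+\ln\big(\nu_ae^{4z\beta r}\big)\le-4\beta z(p_a-\nu_a)r+2\beta^2\le-2\beta^2 .$$
No update occurs when $\beta=1$, and otherwise $\beta^2=b/n$. So, while arm $a$ has dyadic count $n$, at most $n\,\mathrm{KL}(p_a\|\tilde p_{a,n})/(2b)$ triples are appended for it.

For the second choice of parameters, this number is below one, and the list is empty. For the first choice, each arm reaches at most $\iota$ positive dyadic counts, and all counts reached sum to at most $2K$. The list therefore has length at most
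$$\frac{\min\{64AS\iota^3,\ 2K\iota\}}{2b}\le32\iota^3b\le m.$$

The resulting expert satisfies $|\nu_ar_k(a,\cdot)-\mu_k(a)|\le\beta_k(a)$ for all $a$ whenever it makes a recommendation. The claim follows from its rule in step 3. ∎

**Upper bound in Theorem 4.** Dyadic counts are at least half the true counts, and $b\ge1$. The Cauchy–Schwarz inequality gives
$$\sum\nolimits_k\beta_k(a_k)\le\min\{A,K\}+2\sqrt{2bAK}=O(\sqrt{bAK}).\tag{10}$$
With $b=64S\iota^2$ and $m=0$, the learner follows the good expert. By Lemma 8 and (10), its regret is $O(\iota\sqrt{SAK})$.

Now take the first choice in Lemma 8. The number of experts satisfies
$$\ln E\le m\ln(2AK+1)=O(\iota^4b).$$
For the analysis, let every arm draw a fresh outcome in every round, with only the chosen arm's outcome revealed. This defines payoffs for all arms, with conditional means $(\mu_k(a)+2\beta_k(a))/3$.

Neither the learner's arm nor any fixed expert's recommendation depends on the outcomes of the current round. Azuma's inequality and a union bound over experts therefore apply. With probability at least $1-\delta/4$, the total payoffs of the learner and of all experts are within $O(\sqrt{K(\ln E+\iota)})$ of the sums of their conditional means.

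Combine this with Lemma 8 and the guarantee of Exp4-IX at level $\delta/4$. With probability at least $1-\delta$,
$$\sum_k\max_a\mu_k(a)\le\sum_k\big(\mu_k(a_k^\circ)+2\beta_k(a_k^\circ)\big)\le\sum_k\big(\mu_k(a_k)+2\beta_k(a_k)\big)+O(\iota^2\sqrt{bAK}).$$
By (10), the regret is $O(\iota^2\sqrt{bAK})$, where
$$\sqrt{bAK}=\min\{A^{3/4}S^{1/4}\sqrt K,\ A^{1/2}K^{3/4}\}.$$
The regret never exceeds $K$. Using the better of the two parameter choices gives $O(\iota^2\Lambda)$. ∎
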